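\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}

\title{A short proof of the coverage of empirical Bayes\\ credible sets for linear functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Szab\'o's theorem on empirical Bayes credible intervals for linear functionals of a self-similar signal in the inverse Gaussian white noise model. As printed, it asserts optimal size together with simultaneous coverage tending to one. We show that no procedure achieves this, so the statement has to be corrected. We then give a short, self-contained proof of the corrected theorem. The intervals have rate-adaptive size, a constant inflation gives any prescribed honest coverage below one, and every diverging inflation gives coverage one. The proof rests on second moments and the fundamental theorem of calculus. As an application we obtain honest credible bands after inflation by a multiple of $\sqrt{\log n}$.
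\end{abstract}

\section{Introduction}

Credible sets are routinely read as confidence sets. When the smoothness of the prior is chosen from the data this needs justification, because honest confidence intervals cannot in general adapt to unknown smoothness \cite{Low}. A standard remedy is to restrict attention to self-similar signals \cite{PT,GN}. Under conditions of this kind, adaptive credible balls were studied in \cite{SVZ,SV} and credible bands in \cite{Ray,Sn,YV}.

Linear functionals were treated by Szab\'o \cite{Sz}. Following a suggestion in \cite{KSVZ}, he estimates the regularity of a Gaussian prior by marginal likelihood and lowers the estimate by $1/2$. His main positive result, \cite[Theorem 2]{Sz}, concerns the coverage and size of the resulting intervals, and is the subject of this note. Its difficult ingredient is that the estimate lies within $O(1/\log n)$ of the true regularity. This is imported from Theorem 5.1 and (6.9)--(6.10) of \cite{SVZ}. The method there, which goes back to \cite{KSVZ}, controls the sign of the score by entropy bounds. It traps the maximizer between two level crossings of an auxiliary function, and then locates these crossings. A general theory of marginal likelihood maximizers is developed in \cite{RS}.

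The theorem cannot be proved as printed, because it is false (Theorem~\ref{thm:neg}). The quantifier over all functionals cannot stay inside the coverage probability. Moreover, a constant inflation factor gives coverage as close to one as desired, but not tending to one. We prove the statement with these corrections, for the same procedure and the same classes of signals and functionals (Theorem~\ref{thm:pos}).

Our proof uses no result from the papers above. We show that the likelihood criterion stays within a constant factor of its mean, and then compare this mean at just two points. Next we compare the bias, the noise and the posterior spread with a single quantity, the standard deviation of a projection estimator. In both steps, uniformity in the hyper-parameter comes from the classical bound of a function by the integral of its derivative. Level crossings, chaining and the series lemma of \cite{SVZ} are not needed.

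Comparing a selection criterion with its mean is an old idea; see for instance \cite{Li}. The closest precedent is due to Sniekers and van der Vaart \cite[Section 2]{SV}, who use the decomposition \eqref{eq:decomp} below for the scale of a Gaussian prior. Our negative result uses the standard two-point and hypercube constructions of Le Cam and Assouad; compare \cite{Low}. For fixed priors it was already seen in \cite[Section 5]{KVZ} that the coverage for a functional stays below one even under undersmoothing.

Section~\ref{sec:main} describes the setting and states the results. The two theorems are proved in Sections~\ref{sec:neg} and~\ref{sec:pos}, which are independent of each other. Section~\ref{sec:band} treats the bands, and the Appendix justifies the termwise handling of random series.

\section{Main result}\label{sec:main}

In its sequence form, the inverse white noise model consists of the observations
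\[
X_i=\kappa_i\theta_{0,i}+n^{-1/2}Z_i,\qquad C^{-2}i^{-2p}\le\kappa_i^2\le C^2i^{-2p},\qquad i=1,2,\dots,
\]
with $p\ge0$, known $\kappa_i$ and independent standard normal $Z_i$. Given positive constants $M,\varepsilon,\rho,N_0$, the class $\Theta_s^\beta(M)$ of self-similar signals of regularity $\beta>0$ is defined by
\begin{equation}\label{eq:ss}
\theta_i^2\le Mi^{-1-2\beta}\quad(i\ge1),\qquad
\sum_{k\le i\le\rho k}\theta_i^2\ge\varepsilon Mk^{-2\beta}\quad(k\ge N_0).
\end{equation}
Its union over $\beta\in[\beta_{\min},\beta_{\max}]$ is denoted by $\Theta_s(M)$.

\subsection{Linear functionals}

Fix $q\in\mathbb R$, $R>0$ and integers $K\ge1$, $j_0\ge0$. The class $L_s^q(R)$ consists of the functionals $L\theta=\sum_il_i\theta_i$ with
\begin{equation}\label{eq:L}
R^{-2}j^{-1-2q}\le\sum_{i=j}^{j+K-1}l_i^2\le R^2j^{-1-2q}\qquad(j>j_0).
\end{equation}
We omit the requirement $l\in\ell_2$ of \cite{Sz}, which is automatic for $q>0$ and would make the class empty otherwise.

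Only two consequences of \eqref{eq:L} are used. First, $|l_i|\le Ri^{-1/2-q}$ for $i>j_0$. Second, for all large $x$ there is a set of integers
\begin{equation}\label{eq:J}
J(x)\subset(x/2,x]\quad\text{with}\quad |J(x)|\gtrsim x
\quad\text{and}\quad |l_i|\gtrsim x^{-1/2-q}\ \text{ for } i\in J(x).
\end{equation}
To obtain it, pack $(x/2,x]$ with disjoint blocks of length $K$ and select the largest $|l_i|$ in each.

The main example comes from the basis $\varphi_1=1$, $\varphi_{2i}(t)=\sqrt2\cos(2\pi it)$, $\varphi_{2i+1}(t)=\sqrt2\sin(2\pi it)$. Any three consecutive squares $\varphi_i^2(t)$ have sum in $[2,4]$. Hence the point evaluations $l_i=\varphi_i(t)$ lie in $L_s^{-1/2}(2)$, with $K=3$ and $j_0=0$.

\subsection{Bayesian approach}

Under the prior $\bigotimes_iN(0,i^{-1-2\alpha})$ the posterior of $L\theta$ is normal, with mean and variance
\[
\widehat{L\theta}_\alpha=\sum_i\frac{l_iw_i(\alpha)X_i}{\kappa_i},\qquad
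s_L^2(\alpha)=\sum_i\frac{l_i^2w_i(\alpha)}{n\kappa_i^2},\qquad\text{where}\quad
w_i(\alpha)=\frac{n\kappa_i^2}{n\kappa_i^2+i^{1+2\alpha}}.
\]
Let $\hat\alpha_n$ be a maximizer over $[0,A]$ of the marginal log-likelihood
\[
\ell_n(\alpha)=\frac12\sum_i\Big[\log\big(1-w_i(\alpha)\big)+w_i(\alpha)\,nX_i^2\Big].
\]
With $\zeta$ the upper $\gamma/2$-quantile of $N(0,1)$, $0<\gamma<1$, the credible interval of \cite{Sz} with inflation factor $D$ is
\[
\hat C_n^L(D)=\Big\{y:\ \big|y-\widehat{L\theta}_{\hat\alpha_n-1/2}\big|\le D\zeta\,s_L(\hat\alpha_n-1/2)\Big\}.
\]
It is read as $\mathbb R$ if the variance is infinite. As in \cite{Sz}, $A$ is a large fixed constant and $L\theta_0$ must be well defined. Precisely, we assume
\[
\max(0,-q)<\beta_{\min}\le\beta_{\max}\le A.
\]
For $\beta\in[\beta_{\min},\beta_{\max}]$ put
\[
m=n^{1/(2\beta+2p)},\qquad r_n=m^{-\beta-q}=n^{-(\beta+q)/(2\beta+2p)}.
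\]
This is the optimal rate in the case $q<p$ studied in \cite{Sz}.

The constants in $\lesssim$ and $\asymp$, and the meaning of ``$n$ large'', depend only on the fixed parameters above unless stated otherwise. In particular they are uniform in $\alpha,\beta,\theta_0$ and $L$.

\subsection{Negative results}

Theorem 2 of \cite{Sz} asserts that, for some constants $D$ and $C_1$,
\begin{align}
\inf_{\theta_0\in\Theta_s(M)}\P_{\theta_0}\big(L\theta_0\in\hat C_n^L(D)\ \ \forall L\in L_s^q(R)\big)&\to1,\label{eq:claim1}\\
\inf_{\theta_0\in\Theta_s^\beta(M)}\P_{\theta_0}\big(s_L(\hat\alpha_n-1/2)\le C_1r_n\ \ \forall L\in L_s^q(R)\big)&\to1.\label{eq:claim2}
\end{align}
These two properties are incompatible, whichever intervals are used.

\begin{theorem}\label{thm:neg}
Fix $B>0$ and $\beta\in[\beta_{\min},\beta_{\max}]$ with $\Theta_s^\beta(M)\neq\emptyset$. Given arbitrary data-dependent intervals $I_n^L$, let $E_n(L,\theta_0)$ be the event that $I_n^L$ contains $L\theta_0$ and has length at most $Br_n$. Then for every $L\in L_s^q(R)$,
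\begin{equation}\label{eq:neg1}
\limsup_{n\to\infty}\inf_{\theta_0\in\Theta_s^\beta(M)}\P_{\theta_0}\big(E_n(L,\theta_0)\big)<1.
\end{equation}
Furthermore there are finite families $\mathcal L_n\subset L_s^q(R)$, obtained from $L$ by changing signs of coefficients, such that
\begin{equation}\label{eq:neg2}
\inf_{\theta_0\in\Theta_s^\beta(M)}\P_{\theta_0}\Big(\bigcap_{L'\in\mathcal L_n}E_n(L',\theta_0)\Big)\to0.
\end{equation}
\end{theorem}

The theorem applies, for example, to $p=\beta=2$, $q=1$ and $l_i=i^{-3/2}$, so the failure is unrelated to the condition $l\in\ell_2$. The step that fails in \cite{Sz} is its display (31). There a normal variable with standard deviation of order $r_n$ is claimed to stay below a fixed multiple of $r_n$ with probability tending to one.

\subsection{Self-similarity}

The corrected theorem reads as follows.

\begin{theorem}\label{thm:pos}
There are $c>0$ and a sequence $\delta_n\to0$ such that the following holds for all $\beta\in[\beta_{\min},\beta_{\max}]$ and $\theta_0\in\Theta_s^\beta(M)$. For every $n$, every $D>0$ and every finite $\mathcal L\subset L_s^q(R)$,
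\begin{equation}\label{eq:cov}
\P_{\theta_0}\big(L\theta_0\in\hat C_n^L(D)\ \ \forall L\in\mathcal L\big)\ge1-2|\mathcal L|e^{-cD^2}-\delta_n.
\end{equation}
Furthermore, if $q<p$, then with probability at least $1-\delta_n$,
\begin{equation}\label{eq:size}
s_L^2(\hat\alpha_n-1/2)\asymp r_n^2+\frac1n\sum_{i\le j_0}l_i^2
\qquad\text{simultaneously for all }L\in L_s^q(R).
\end{equation}
\end{theorem}

By \eqref{eq:cov}, a large constant $D$ gives any prescribed asymptotic coverage below one, uniformly over signals and functionals. Also, for every $D_n\to\infty$,
\[
\inf_{\theta_0\in\Theta_s(M)}\ \inf_{L\in L_s^q(R)}\P_{\theta_0}\big(L\theta_0\in\hat C_n^L(D_n)\big)\to1.
\]
For $q<p$ we have $1/n=o(r_n^2)$, so \eqref{eq:size} gives the size statement \eqref{eq:claim2} once $l_1,\dots,l_{j_0}$ are kept bounded. These coefficients are left free by \eqref{eq:L}, and the lower bound in \eqref{eq:size} shows that some restriction on them is needed.

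Neither change to the coverage statement can be avoided when $q<p$. By \eqref{eq:size} and \eqref{eq:neg1}, the sequence $D_n$ cannot be replaced by a constant, even for one functional. By \eqref{eq:size} and \eqref{eq:neg2}, the left side of \eqref{eq:claim1} in fact tends to zero for every constant $D$.

Theorem~\ref{thm:neg} also rules out the bands with constant inflation of \cite[Corollary 1]{Sz}. The following version holds; we do not claim that its power of $\log n$ is optimal.

\begin{corollary}\label{cor:band}
Let $\beta_{\min}>1/2$ and $L_t\theta=\sum_i\theta_i\varphi_i(t)$. For a large enough constant $D$,
\[
\inf_{\theta_0\in\Theta_s(M)}\P_{\theta_0}\big(L_t\theta_0\in\hat C_n^{L_t}(D\sqrt{\log n})\ \ \forall t\in[0,1]\big)\to1.
\]
For $\theta_0\in\Theta_s^\beta(M)$, with probability at least $1-\delta_n$, the width of this band is of order $\sqrt{\log n}\;n^{-(\beta-1/2)/(2\beta+2p)}$ at every $t$.
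\end{corollary}

\section{Proof of Theorem \ref{thm:neg}}\label{sec:neg}

Take $J=J(\lambda m)$ from \eqref{eq:J}, where the constant $\lambda>0$ is chosen below and $n$ is large depending on $\lambda$. For $\omega\in\{\pm1\}^J$ define $\theta^\omega$ and $L^\omega$ by
\[
\theta^\omega_i=\omega_i\sqrt M\,i^{-1/2-\beta},\quad l_i^\omega=\omega_i|l_i|\quad(i\in J),
\qquad
\theta^\omega_i=\sqrt M\,i^{-1/2-\beta},\quad l_i^\omega=l_i\quad(i\notin J).
\]
Each $|\theta_i^\omega|$ is as large as \eqref{eq:ss} allows, so $\theta^\omega$ belongs to the non-empty class $\Theta_s^\beta(M)$. Write $\P_\omega=\P_{\theta^\omega}$ and let $\mathcal L_n$ consist of all $L^\omega$.

If $\omega$ and $\tau$ differ in at least $|J|/4$ places, then
\[
L^\omega\theta^\omega-L^\omega\theta^\tau=2\sqrt M\sum_{i\in J:\,\omega_i\ne\tau_i}|l_i|\,i^{-1/2-\beta}\gtrsim\lambda^{-\beta-q}r_n.
\]
Fix $\lambda$ so small that this difference exceeds $Br_n$. For such pairs the events $E_n(L^\omega,\theta^\omega)$ and $E_n(L^\omega,\theta^\tau)$ are then disjoint.

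On the other hand, for all $\omega,\tau$,
\[
\log\E_\tau\Big(\frac{d\P_\omega}{d\P_\tau}\Big)^2=n\sum_{i\in J}\kappa_i^2(\theta_i^\omega-\theta_i^\tau)^2\lesssim n(\lambda m)^{-2\beta-2p}=\lambda^{-2\beta-2p}.
\]
By the Cauchy--Schwarz inequality there is thus a constant $Q$, independent of $n$, with
\begin{equation}\label{eq:contig}
\P_\omega(E)^2\le Q\,\P_\tau(E)\qquad\text{for all events $E$ and all $\omega,\tau$}.
\end{equation}

To prove \eqref{eq:neg1}, take $\omega_i=\operatorname{sign}l_i$ and $\tau=-\omega$, so that $L^\omega=L$. Applying \eqref{eq:contig} to $E_n(L,\theta^\omega)$ shows that the infimum $\pi_n$ in \eqref{eq:neg1} satisfies $\pi_n^2\le Q(1-\pi_n)$. Hence it is bounded away from one.

To prove \eqref{eq:neg2}, put $E^\omega=\bigcap_{L'\in\mathcal L_n}E_n(L',\theta^\omega)$. Two such events can meet only if their indices differ in fewer than $|J|/4$ places. By Chebyshev's inequality for the binomial law, a Hamming ball of this radius contains at most a fraction $4/|J|$ of the cube. So each data point lies in at most this fraction of the events $E^\omega$, and for any fixed $\tau$,
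\[
\min_\omega\P_\omega(E^\omega)^2\le Q\,2^{-|J|}\sum_\omega\P_\tau(E^\omega)\le 4Q/|J|\to0.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:pos}}\label{sec:pos}

Fix $\beta$ and $\theta_0\in\Theta_s^\beta(M)$. We may assume that $n$ is large, taking $\delta_n=1$ otherwise. Primes denote derivatives in $\alpha$. Our only tool for uniformity is the inequality
\begin{equation}\label{eq:ftc}
\sup_{\alpha\in I}|f(\alpha)|\le|f(\beta)|+\int_I|f'(\alpha)|\,d\alpha,
\end{equation}
for $f$ absolutely continuous on an interval $I\ni\beta$. The second moment bounds below allow us to differentiate the random series termwise; see Lemma~\ref{lem:series}.

\subsection{The hyper-parameter}

We first show that, for some constant $H$,
\begin{equation}\label{eq:loc}
\P_{\theta_0}\big(|\hat\alpha_n-\beta|>H/\log n\big)\lesssim n^{-1/(2+4A+4p)}\log n.
\end{equation}
The sequence $\delta_n$ will be the corresponding multiple of the right side.

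Put $\mu_i=\sqrt n\kappa_i\theta_{0,i}$, so that $\mu\in\ell_2$ and $\sqrt nX_i=\mu_i+Z_i$. Expanding the square gives
\begin{equation}\label{eq:decomp}
-2\ell_n(\alpha)+\sum_i(\mu_i^2+2\mu_iZ_i)=G(\alpha)+W(\alpha),
\end{equation}
where
\[
G=\sum_i\big[-\log(1-w_i)-w_i+(1-w_i)\mu_i^2\big],\qquad
W=\sum_i\big[2(1-w_i)\mu_iZ_i-w_i(Z_i^2-1)\big].
\]
Thus $\hat\alpha_n$ minimizes $G+W$ over $[0,A]$.

\medskip\noindent\emph{The mean.} With $N_\alpha=n^{1/(1+2\alpha+2p)}$ we have
\begin{equation}\label{eq:odds}
\frac{w_i}{1-w_i}=n\kappa_i^2i^{-1-2\alpha}\asymp(N_\alpha/i)^{1+2\alpha+2p}.
\end{equation}
So $w_i\gtrsim1$ for $i\le N_\alpha$, and $1-w_i\gtrsim1$ for $i\ge N_\alpha$. Using $-\log(1-w)-w\ge w^2/2$, and then \eqref{eq:ss} with $k=\lceil N_\alpha\rceil$, we get
\begin{equation}\label{eq:Glow}
G(\alpha)\ge\frac12\sum_iw_i^2+\sum_i(1-w_i)\mu_i^2\gtrsim N_\alpha+nN_\alpha^{-2\beta-2p}.
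\end{equation}
At $\alpha=\beta$ the first part of \eqref{eq:ss} gives $(1-w_i)\mu_i^2\le Mw_i\le-M\log(1-w_i)$. Therefore
\begin{equation}\label{eq:Gup}
G(\beta)\le-(1+M)\sum_i\log\big(1-w_i(\beta)\big)
\le(1+M)N_\beta\int_0^\infty\log\big(1+C^2x^{-1-2\beta-2p}\big)\,dx\lesssim N_\beta.
\end{equation}

\medskip\noindent\emph{The fluctuation.} By \eqref{eq:odds}, $w_i\lesssim\min(1,N_\alpha/i)$. Since $\log i\le\log n+4(i/N_\alpha)^{1/4}$, also $w_i\log i\lesssim\min(1,N_\alpha/i)^{3/4}\log n$. Hence
\[
\sup_iw_i\log i\lesssim\log n,\qquad
\sum_iw_i^2\log^ki\lesssim N_\alpha\log^kn\lesssim G\log^kn\quad(k=1,2).
\]
Now $w_i'=-2w_i(1-w_i)\log i$, and $Z_i$ and $Z_i^2-1$ are uncorrelated. Together with the first inequality in \eqref{eq:Glow}, these facts yield, for every $\alpha\in[0,A]$,
\begin{align*}
\E W^2&=\sum_i\big[4(1-w_i)^2\mu_i^2+2w_i^2\big]\le4G,\\
\E (W')^2&=\sum_i(w_i')^2(4\mu_i^2+2)\lesssim G\log^2n,\\
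|G'|&\le2\sum_i\big[w_i^2+w_i(1-w_i)\mu_i^2\big]\log i\lesssim G\log n.
\end{align*}
It follows that $\E|W/G|\lesssim G^{-1/2}$ and $\E|(W/G)'|\lesssim G^{-1/2}\log n$. As $G\gtrsim N_A$, inequality \eqref{eq:ftc} gives
\[
\E\sup_{[0,A]}|W/G|\lesssim N_A^{-1/2}\log n.
\]

\medskip\noindent\emph{The comparison.} By Markov's inequality, $|W|\le G/2$ on all of $[0,A]$ outside an event of the probability allowed in \eqref{eq:loc}. In that case
\[
\tfrac12G(\hat\alpha_n)\le(G+W)(\hat\alpha_n)\le(G+W)(\beta)\le\tfrac32G(\beta).
\]
Since $n=N_\beta^{1+2\beta+2p}$, the bounds \eqref{eq:Glow} and \eqref{eq:Gup} show that $x=N_{\hat\alpha_n}/N_\beta$ satisfies $x+x^{-2\beta-2p}\lesssim1$. Thus $|\hat\alpha_n-\beta|\log n\asymp|\log x|\lesssim1$, which proves \eqref{eq:loc}.

\subsection{Coverage and size}

Let $\alpha$ range over $I=[\beta-H/\log n,\beta+H/\log n]$ and write $v_i=w_i(\alpha-1/2)$. On $I$ we have $m^\alpha\asymp m^\beta$, so
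\begin{equation}\label{eq:v}
\frac{v_i}{1-v_i}=n\kappa_i^2i^{-2\alpha}\asymp(m/i)^{2\alpha+2p}.
\end{equation}
For large $n$ we also have $m>j_0$, and $\alpha$, $\alpha+q$ and $2\alpha-\beta$ are bounded below by a positive constant. The error of the posterior mean is $\widehat{L\theta}_{\alpha-1/2}-L\theta_0=S(\alpha)-b(\alpha)$, where
\[
S=\sum_i\frac{l_iv_iZ_i}{\sqrt n\,\kappa_i},\qquad b=\sum_il_i(1-v_i)\theta_{0,i}.
\]
We measure everything against
\[
\sigma_L^2=\sum_{i\le m}\frac{l_i^2}{n\kappa_i^2}.
\]
Keeping only the indices in $J(m)$ shows that $\sigma_L^2\gtrsim m^{2p-2q}/n=r_n^2$.

\medskip\noindent\emph{The spread.} For $i\le m$ we have $v_i\asymp1$. By \eqref{eq:v}, the terms of $s_L^2(\alpha-1/2)$ with $i>m$ add up to at most $R^2\sum_{i>m}i^{-1-2q-2\alpha}\lesssim r_n^2$. Hence
\begin{equation}\label{eq:s}
s_L(\alpha-1/2)\asymp\sigma_L\qquad(\alpha\in I).
\end{equation}
If $q<p$, the terms of $\sigma_L^2$ with $i>j_0$ add up to at most a multiple of $n^{-1}\sum_{i\le m}i^{2p-2q-1}\lesssim r_n^2$. So $\sigma_L^2\asymp r_n^2+n^{-1}\sum_{i\le j_0}l_i^2$, and \eqref{eq:size} holds whenever $\hat\alpha_n\in I$.

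\medskip\noindent\emph{The bias.} For $i\le m$, \eqref{eq:ss} and \eqref{eq:v} give $(1-v_i)^2\mu_i^2\lesssim i^{-1}(i/m)^{4\alpha-2\beta+2p}$, and these numbers have a bounded sum. Applying the Cauchy--Schwarz inequality to the first part of $b$, we find
\[
|b|\le\sigma_L\Big(\sum_{i\le m}(1-v_i)^2\mu_i^2\Big)^{1/2}+R\sqrt M\sum_{i>m}i^{-1-\beta-q}\lesssim\sigma_L+r_n\lesssim\sigma_L.
\]

\medskip\noindent\emph{The noise.} Writing $\log i=\log m+\log(i/m)$ for $i>m$, we see from \eqref{eq:v} that $\sup_iv_i\log^2i\lesssim\log^2n$. Thus $v_i^2\le v_i$ and $(v_i')^2\le4v_i^2\log^2i\lesssim v_i\log^2n$. By \eqref{eq:s}, the centred normal variables $S(\alpha)$ and $S'(\alpha)$ therefore satisfy
\[
\E S^2\lesssim\sigma_L^2,\qquad \E(S')^2\lesssim\sigma_L^2\log^2n.
\]
Consider the Orlicz norm $\|Y\|=\inf\{a>0:\E e^{Y^2/a^2}\le2\}$, which for a centred normal variable is $\sqrt{8/3}$ times the standard deviation. By \eqref{eq:ftc} and the triangle inequality, $T_L=\sup_I|S-b|$ satisfies
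\[
\|T_L\|\lesssim\sup_I|b|+\|S(\beta)\|+\int_I\|S'(\alpha)\|\,d\alpha\lesssim\sigma_L\big(1+|I|\log n\big)\lesssim\sigma_L.
\]

If $\hat\alpha_n\in I$ and $L\theta_0\notin\hat C_n^L(D)$, then $T_L\gtrsim D\sigma_L$ by \eqref{eq:s}. By Markov's inequality for $\exp(T_L^2/\|T_L\|^2)$, this has probability at most $2e^{-cD^2}$. Summing over $L\in\mathcal L$ and adding the probability in \eqref{eq:loc} gives \eqref{eq:cov}. \qed

\section{Proof of Corollary \ref{cor:band}}\label{sec:band}

Here $q=-1/2$ and $j_0=0$. We work on the event $\hat\alpha_n\in I$. On it $s_{L_t}(\hat\alpha_n-1/2)\asymp r_n$ for all $t$, which gives the width. It remains to bound the error
\[
e(t)=\sum_ie_i\varphi_i(t),\qquad e_i=\frac{v_iZ_i}{\sqrt n\,\kappa_i}-(1-v_i)\theta_{0,i},\qquad v_i=w_i(\hat\alpha_n-1/2),
\]
by a constant times $r_n\sqrt{\log n}$, uniformly in $t$ and with probability tending to one.

Let $2\eta=\min(1,\beta_{\min}-1/2)$, and take a grid of $\lceil n^{1/\eta}\rceil$ points such that every $t\in[0,1]$ is within $n^{-1/\eta}$ of one of them. On the grid the bound follows from \eqref{eq:cov} with inflation factor $\sqrt{2\log n/(c\eta)}$.

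For large $n$ we have $2\hat\alpha_n\ge1+2\eta$. Since $v_i\le n\kappa_i^2i^{-2\hat\alpha_n}$, this gives $|e_i|\lesssim\sqrt n\,i^{-1-2\eta}(1+|Z_i|)$. Moreover $|\varphi_i(t)-\varphi_i(t')|\lesssim(i|t-t'|)^\eta$. Hence, for $|t-t'|\le n^{-1/\eta}$,
\[
|e(t)-e(t')|\lesssim n^{-1/2}\sum_ii^{-1-\eta}(1+|Z_i|).
\]
The sum has finite expectation and depends on neither $n$ nor $\theta_0$, while $\sqrt n\,r_n=m^{p+1/2}\to\infty$ uniformly in $\beta$. So the right side is at most $r_n$ with probability tending to one, uniformly over $\Theta_s(M)$. \qed

\section{Appendix}

\begin{lemma}\label{lem:series}
Let $\xi_i$ be independent, centred, continuously differentiable random functions on a compact interval $I$, with $\sup_{\alpha\in I}\sum_i\E[\xi_i(\alpha)^2+\xi_i'(\alpha)^2]<\infty$. Then almost surely $\sum_i\xi_i$ converges uniformly to an absolutely continuous function $f$. For almost every $\alpha$ we have $f'(\alpha)=\sum_i\xi_i'(\alpha)$ almost surely.
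\end{lemma}

\begin{proof}
The partial sums form an $L^2$-bounded martingale in the Hilbert space $H^1(I)$, with squared norm $\int_I(f^2+f'^2)$. They therefore converge in $H^1(I)$, almost surely and in mean square. Convergence in $H^1(I)$ implies uniform convergence, and the mean square convergence identifies the derivative.
\end{proof}

The deterministic series $G$ may also be differentiated termwise. Indeed, for fixed $n$ it and its derived series converge uniformly on $[0,A]$, because $w_i\le C^2n/i$ and $\mu\in\ell_2$.

\end{document}
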